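\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theorembodyfont{\rmfamily}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\ph{{\hat p}}
\def\ep{{\varepsilon}}
\def\as{a_{\cdot}}
\def\one{{\bf 1}}
\def\diag{{\rm diag\,}}
\def\osc{{\rm osc}}
\def\Pc{{\cal P}}
\def\Xc{{\cal X}}
\def\Ec{{\cal E}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf Proof of #1.}\ \ }
\def\qed{\hfill$\Box$}

\begin{document}
\title{Hidden Log-Concavity and Average-Case Polynomial-Time Bayesian Estimation of Multinomial Cell Probabilities from Coarsely Aggregated Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Bayes estimator of $k$ multinomial cell probabilities under the entropy loss when direct observations are supplemented by overlapping aggregated observations. For the Jeffreys prior, the posterior is in general not log-concave, and the exact formulae have exponentially many terms. We show that, under a leverage condition on the aggregation, the Dirichlet density in mixed coordinates lies below a log-concave function of mass at most $1+1/k$. This gives a randomized polynomial-time algorithm which, with high probability, either approximates the Bayes estimator or reports failure. Failure is unlikely when the aggregated data follow their predictive distribution, whatever the direct data and the sample sizes. Consequently, for Dirichlet priors with parameters at least a fixed $\alpha>0$, the Bayes risk is attained to within $\ep$ in polynomial time in all two-way tables with supplemental rows and columns, and in all multiway tables whose observed margins have dimension at most $c\alpha k/\log k$.

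\par\vspace{4mm}
{\it Key words and phrases:\ aggregated data, Bayes risk, entropy loss, Jeffreys prior, log-concavity, mixed parametrization.}
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Bayesian estimation from partially classified contingency tables has a long history; see Albert (1985), Dickey, Jiang and Kadane (1987), and Gibbons and Greenberg (1994). Hamura (2022) treated additional observations classified by rows. He derived the Bayes estimator for the Jeffreys prior and gave conditions under which the additional data reduce its entropy risk.

When other observations are classified by columns, the closed form is lost. The posterior becomes a mixture of exponentially many Dirichlet distributions, and the first difficulty is to find the estimator at all. Data augmentation (Tanner and Wong (1987)), expansions and approximations of Carlson's function (Jiang, Kadane and Dickey (1992)), and importance sampling (Tian, Ng and Geng (2003)) are used for this purpose, without polynomial bounds on their cost. If all Dirichlet parameters are at least $1$, the posterior is log-concave, and such bounds follow from Applegate and Kannan (1991) and Kalai and Vempala (2002). This excludes the Jeffreys prior as soon as one cell is empty. For the equivalent problem in topic models, Sontag and Roy (2011) showed that posterior sampling is NP-hard for very small parameters and left the general question open. The recent approximation schemes for counting contingency tables (OpenAI (2026), Chen and Liu (2026)) concern log-concave cell weights. As far as we know, no polynomial bound, even on average, has been available for the Jeffreys estimator in a sparse two-way table with both dimensions growing.

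In this paper, we obtain such a bound on average. It holds for all two-way tables and for arbitrary aggregations which satisfy a leverage condition. The direct data are arbitrary, and the average is taken only over the aggregated data, under their predictive distribution. The prior is log-concave in the logarithms of the probabilities, while the likelihood is log-concave in the probabilities themselves. We use probabilities for the observed margins and logarithms for the remaining interactions, and we show that in these coordinates the Dirichlet distribution is log-concave up to a small error in total variation.

The coordinates are the mixed parametrization of Barndorff-Nielsen (1978). The log-convexity of a determinant in logarithmic weights was exploited by Brydges and Spencer (2012), and Barvinok et al. (2010) used matrix scaling to extract a log-concave factor from an integral that counts tables. Belloni and Chernozhukov (2009) and Nickl and Wang (2024) replace a posterior by a log-concave surrogate near a point at which it concentrates. Here no such point need exist, since most cells may be empty. Montanari and Wu (2024) obtain log-concavity in sparse regression by a different device, which requires the number of observations to be at least proportional to the dimension.

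\section{Main Results}
\label{sec:results}
\subsection{The problem}
Let $p=(p_j)_{j=1}^k$, $k\ge2$, be positive probabilities with sum $1$. For $u\in\mathbb{R}^k$ and a set $S$ of cells, write $u(S)=\sum_{j\in S}u_j$. Products, quotients and functions of vectors are taken coordinatewise.

The direct observations are the counts $X\sim{\rm Multin}(N,p)$. In addition, partitions $\Pc_1,\dots,\Pc_{N'}$ of the cells are given, $N'\ge1$. For each $t$, a further individual is drawn from $p$, and we record only the set $S_t\in\Pc_t$ which contains it. Let $Y=(S_t)_{t=1}^{N'}$. The loss is
\[
L(d,p)=\sum_{j=1}^k p_j\log\frac{p_j}{d_j}.
\]
The prior is ${\rm Dir}(\alpha_1,\dots,\alpha_k)$ with rational parameters. By the Jeffreys prior we mean that of the fully classified experiment, $\alpha_j=1/2$. We condition on $X$ throughout, so that
\[
p\sim{\rm Dir}(a),\qquad a_j=\alpha_j+X_j .
\]
Let $\as=\sum_ja_j$ and $n=\as+N'$. The {\it predictive distribution} of $Y$ has mass function $Z(Y)=E[\prod_tp(S_t)]$.

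We are free to choose one more partition $\Pc_0$, whose members are called {\it blocks}. It may consist of a single block. Let $V\subset\mathbb{R}^k$ be the span of the indicators of the members of $\Pc_0,\dots,\Pc_{N'}$, and let $r=\dim V$. Let $\osc(v)$ be the largest value of $v_i-v_j$ with $i$ and $j$ in the same block. For $g\in(0,\infty)^k$, put
\[
Q_g(v)=\sum_{b\in\Pc_0}\min_{m\in\mathbb{R}}\sum_{j\in b}g_j(v_j-m)^2,
\]
and let $h(g)\ge0$ be the smallest number such that $\osc(v)^2\le h(g)Q_g(v)$ for all $v\in V$. Our leverage condition is
\begin{equation}
\min_ja_j\ge\frac1k,\qquad A:=\min_{b\in\Pc_0}a(b)\ge C_0,\qquad h(a)\le h_0:=\frac{k^{-C_0/A}}{C_0\log k},
\label{eq:cond}
\end{equation}
where $C_0$ is a large absolute constant. The last inequality says that no single cell is influential in the weighted regression on $V$ once block effects are removed. The condition does not restrict how often each partition is used.

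\subsection{Bayes estimators}
The Bayes estimator is $\ph=E[p\mid X,Y]$. The following facts come from the usual mixture expansion (Dickey, Jiang and Kadane (1987)).

\begin{lem}
\label{lem:mixture}
\hfill
\begin{itemize}
\item[{\rm(i)}] For all $Y$ and $j$, we have $\ph_j\ge a_j/n$. If $a_j\ge1/k$, then $P(p_j\le\tau\mid X,Y)\le3(2n\tau)^{1/k}$ for all $\tau>0$.
\item[{\rm(ii)}] Suppose that the cells form an $I\times J$ table and that each $\Pc_t$ consists of the rows or of the columns. For fixed $J$, the estimator $\ph$ can be computed exactly in polynomial time.
\end{itemize}
\end{lem}

\subsection{A log-concave majorant}
Let $\langle u,v\rangle=\sum_ja_ju_jv_j$, with norm $\|\cdot\|$. Let $\Pi$ be the corresponding orthogonal projection onto $V$, and let the columns of the $k\times r$ matrix $B$ be an orthonormal basis of $V$. Thus $\Pi u=BB^{\top}(au)$. Put
\[
g=\as p,\qquad w=g/a,\qquad\eta=\log w,
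\]
and define the mixed coordinates
\[
x=(I-\Pi)\eta+\Pi(w-\one)\ \in\ H:=\{x\in\mathbb{R}^k:\langle x,\one\rangle=0\}.
\]
If $\one_S\in V$, then $p(S)$ equals the affine function $q_S(x)=\langle\one_S,\one+x\rangle/\as$. The likelihood of $Y$ is therefore log-concave in $x$.

For any $\eta\in\mathbb{R}^k$, with $g=ae^{\eta}$, define
\[
M=B^{\top}\diag(g)B,\qquad K=BM^{-1}B^{\top},\qquad\pi=(g_jK_{jj})_{j=1}^k,
\]
\[
\psi(\eta)=\log\det M-\langle\eta,\one\rangle,\qquad s=K(a-\pi).
\]

\begin{lem}
\label{lem:density}
The map $p\mapsto x$ is a diffeomorphism onto an open set $\Xc\subset H$. If $p\sim{\rm Dir}(a)$, then $x$ has the density $f(x)=c_a\exp\{-\psi(\eta(x))\}$ on $\Xc$, where $c_a$ is a constant.
\end{lem}

We set $f=0$ outside $\Xc$. With $\Delta=600k^2$, define for $x\in H$
\begin{equation}
U(x)=\sup_{\sigma\in V\cap[1/\Delta,\Delta]^k}\ \inf_{\eta\in x+V}\{\psi(\eta)+\langle\sigma,e^{\eta}-\one-x\rangle\},\qquad F(x)=c_ae^{-U(x)}.
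\label{eq:U}
\end{equation}

\begin{lem}
\label{lem:majorant}
Assume (\ref{eq:cond}) with $C_0\ge6$.
\begin{itemize}
\item[{\rm(i)}] The function $F$ is finite and log-concave, and $F\ge f$.
\item[{\rm(ii)}] We have $F(x)=f(x)$ at every $x\in\Xc$ at which $s\in[1/\Delta,\Delta]^k$.
\item[{\rm(iii)}] The function $U$ has a Lipschitz constant polynomial in $k$ and $\as$. It can be evaluated to within $\ep$ in time polynomial in $k$, $\as$, $\|x\|$, $1/\ep$ and the input length.
\end{itemize}
\end{lem}

If $V=\mathbb{R}^k$, then $s=(a-\one)/g$, and positivity of $s$ is the classical condition $a_j>1$. We show that for a coarse aggregation $s$ is usually positive even if the $a_j$ are small. Fix $D\ge4$, and put $\lambda=ek^{D/A}$ and $\Lambda=10\lambda^2$. Let $\Ec$ be the set of $x\in\Xc$ at which
\begin{itemize}
\item[(a)] $1/\Lambda\le g(b)/a(b)\le\Lambda$ for every block $b$;
\item[(b)] $Q_g(v)\ge Q_a(v)/\Lambda$ for every $v\in V$;
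\item[(c)] $\max_jw_j\le Dk^2\Lambda$;
\item[(d)] $1/(4\Lambda)\le s_j\le2\Lambda$ for every $j$.
\end{itemize}

\begin{lem}
\label{lem:typical}
Assume (\ref{eq:cond}) with $C_0$ sufficiently large in terms of $D$ alone. Then $\int_{\Ec}f\ge1-6k^{1-D}$.
\end{lem}

\begin{lem}
\label{lem:shell}
Under the assumptions of Lemma \ref{lem:typical}, we have $F=f$ at all points of $H$ within distance $(Dk)^{-C_1}$ of $\Ec$. Here $C_1$ is an absolute constant, independent of $D$.
\end{lem}

These lemmas lead to our structural result. From now on, $C_0$ is the constant which it provides.

\begin{thm}
\label{thm:mass}
There is an absolute constant $C_0$ such that, under (\ref{eq:cond}), the log-concave function $F\ge f$ satisfies
\[
\int_HF(x)\,dx\le1+\frac1k.
\]
In particular, the Dirichlet distribution in mixed coordinates is within total variation distance $1/k$ of a log-concave distribution.
\end{thm}

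\subsection{Computation and risk comparisons}
Below, {\it polynomial time} means time polynomial in $k$, $n$, $1/\ep$ and the binary length of $a$.

\begin{thm}
\label{thm:algorithm}
There is a randomized polynomial-time algorithm which, given $a$, the partitions, $Y$ and $\ep\in(0,1)$, returns a vector $d$ or reports failure. Under (\ref{eq:cond}), the following statements hold.
\begin{itemize}
\item[{\rm(i)}] For every $Y$, the probability that it returns a vector with $\max_j|\log(d_j/\ph_j)|>\ep$ is at most $\ep$.
\item[{\rm(ii)}] If $Y$ is drawn from its predictive distribution, the probability of failure is at most $\ep$.
\item[{\rm(iii)}] There is a randomized polynomial-time estimator $d^*$ such that
\[
E[L(d^*,p)\mid X]\le E[L(\ph,p)\mid X]+\ep .
\]
\end{itemize}
\end{thm}

For contingency tables, the condition can be verified simultaneously for all direct data.

\begin{thm}
\label{thm:tables}
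Suppose that $\alpha_j\ge\alpha>0$ for all $j$. In each of the following cases, there is a randomized polynomial-time algorithm for which the conclusions of Theorem \ref{thm:algorithm} hold for all $N$, $N'$ and $X$.
\begin{itemize}
\item[{\rm(i)}] The number $\alpha$ is fixed, the cells form a two-way table of any dimensions, and each aggregated observation is classified by its row or by its column.
\item[{\rm(ii)}] The cells form a multiway table, each aggregated observation is classified by some subset of the variables, and the indicators of the resulting categories span a space of dimension $r\le c\alpha k/\log k$. Here $c>0$ is an absolute constant.
\end{itemize}
\end{thm}

\begin{remark}
For the Jeffreys prior, case (ii) includes all large $I\times I\times I$ tables with the three two-way margins. It also includes $m$ binary variables, $m$ large, with any patterns which reveal at most $m/2-\sqrt{m\log m}$ variables each, since then $r/k\le m^{-2}$ by Hoeffding's inequality.
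\end{remark}

\begin{remark}
The marginal likelihood $Z(Y)$ is the product over $t$ of the posterior means of $p(S_t)$ given $X,S_1,\dots,S_{t-1}$. Discarding partitions cannot increase $h(a)$. Hence $Z(Y)$ can be approximated with the guarantees (i) and (ii) of Theorem \ref{thm:algorithm}, by $N'$ runs with accuracy $\ep/N'$.
\end{remark}

\begin{remark}
We have not proved that the algorithm succeeds for every $Y$, or with high probability at every fixed $p$. On unfavourable data it may report failure. The comparison in Theorem \ref{thm:algorithm}(iii) concerns Bayes risks and is not a dominance statement. The constants and the degrees of the polynomials are large, and in Theorem \ref{thm:tables}(i) the degree depends on $\alpha$.
\end{remark}

\section{Proofs}
\label{sec:proofs}
We use the ellipsoid method for explicit convex programs (Gr\"otschel, Lov\'asz and Schrijver (1988)) and the following four results.
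\begin{itemize}
\item[(T1)] (Tropp (2012).) Let $W_i$ be finitely many independent $m\times m$ matrices with $0\preceq W_i\preceq RI$ and $\sum_iE[W_i]\succeq\mu I$. Then $\sum_iW_i\succeq\mu I/2$ with probability at least $1-me^{-\mu/(8R)}$.
\item[(T2)] (Lov\'asz and Simonovits (1993).) Let $\nu$ be a finite measure with a log-concave density on a convex body of diameter $R$. If measurable sets $T_1,T_2,T_3$ partition the body and the distance between $T_1$ and $T_2$ is at least $\delta$, then $\nu(T_3)\ge(\delta/R)\min\{\nu(T_1),\nu(T_2)\}$.
\item[(T3)] (Lov\'asz and Simonovits (1993), Gu\'edon (1999).) If $\nu$ is a log-concave probability measure and $\Omega$ is a ball centred at $0$, then $1-\nu(3\Omega)\le\{1-\nu(\Omega)\}^2$.
\item[(T4)] (Applegate and Kannan (1991).) Let $\varphi$ be convex and $R'$-Lipschitz on an $m$-dimensional cube of side $R$. One can sample from the density proportional to $e^{-\varphi}$ on the cube, to within $\ep$ in total variation, in a number of steps polynomial in $m$, $RR'$ and $1/\ep$. Each step evaluates $\varphi$ to inverse polynomial accuracy.
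\end{itemize}

We first record some identities. Write $\|u\|_g^2=\sum_jg_ju_j^2$ and $\kappa=\max_jK_{jj}$. The map $u\mapsto K(gu)$ is the orthogonal projection onto $V$ for this norm, and
\begin{equation}
\|Kz\|_g^2=z^{\top}Kz=\max_{v\in V\setminus\{0\}}\frac{(z^{\top}v)^2}{\|v\|_g^2}.
\label{eq:var}
\end{equation}
Call $z=e_i-e_j$ a {\it contrast} if $i$ and $j$ are in the same block. Adding block constants to $v$ does not change $z^{\top}v$ for such $z$. Hence $h(g)$ is the maximum of $z^{\top}Kz$ over contrasts.

Let $\bar v_b$ denote the $g$-weighted mean of $v$ over the block $b$. For $v\in V$ and $j\in b$, we have $|v_j|\le|\bar v_b|+\{h(g)Q_g(v)\}^{1/2}$ and $\|v\|_g^2\ge g(b)\bar v_b^2+Q_g(v)$. By the Cauchy--Schwarz inequality,
\begin{equation}
K_{jj}\le1/g(b)+h(g).
\label{eq:diag}
\end{equation}
Since $K(g\one_b)=\one_b$, we have $g(b)\bar s_b=a(b)-\pi(b)$. Therefore
\begin{equation}
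\frac{a(b)-1}{g(b)}-h(g)\le\bar s_b\le\frac{a(b)}{g(b)}.
\label{eq:mean}
\end{equation}

By the Cauchy--Binet formula, $\det M$ is a nonnegative combination of exponentials of linear functions of $\eta$. Thus $\psi$ is convex. Its gradient is $\pi-a$, where $\sum_j\pi_j=r$, and its Hessian is
\[
\Sigma=\diag(\pi)-(g_ig_jK_{ij}^2)_{i,j}.
\]
Convexity and the Schur product theorem give $0\preceq\Sigma\preceq\diag(\pi)\preceq\kappa\,\diag(g)$. Along a path with $\dot\eta=u$, we have $\dot K=-K\diag(gu)K$, and so $\dot s=-K(gus)-K\Sigma u$. By (\ref{eq:var}), for every $z\in\mathbb{R}^k$,
\begin{equation}
|z^{\top}\dot s|\le(\|s\|_{\infty}+\kappa)(z^{\top}Kz)^{1/2}\|u\|_g.
\label{eq:deriv}
\end{equation}

Finally, we represent $p\sim{\rm Dir}(a)$ as $G/G_{\cdot}$, where the $G_j\sim{\rm Gamma}(a_j)$ are independent with unit scale. The sum $G_{\cdot}$ is independent of $p$.

\pf{Lemma \ref{lem:mixture}}
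Expanding $\prod_tp(S_t)$ shows that the posterior is a mixture of the distributions ${\rm Dir}(a+z)$ with $z\ge0$ and $\sum_jz_j=N'$. This gives $\ph_j\ge a_j/n$. In the gamma representation of each component, the total is independent of $p_j$ and is at most $2n$ with probability at least $1/2$. Hence, for each component,
\[
\tfrac12P(p_j\le\tau)\le P({\rm Gamma}(1/k)\le2n\tau)\le\frac{(2n\tau)^{1/k}}{\Gamma(1+1/k)},
\]
and (i) follows.

For (ii), let $y_i$ and $y_j'$ be the aggregated row and column counts, and let $\Phi(a)=E[\prod_tG(S_t)]$. Then $\ph_{ij}=a_{ij}\Phi(a+e_{ij})/\{n\Phi(a)\}$. Expanding the column factors gives
\[
\Phi(a)=\Big(\prod_jy_j'!\Big)\sum_z\prod_{i=1}^I\Big\{(a_{i\cdot}+z_{i\cdot})_{y_i}\prod_{j=1}^J\frac{(a_{ij})_{z_{ij}}}{z_{ij}!}\Big\},
\]
where $(\cdot)_m$ is the rising factorial and $z$ ranges over the nonnegative integer tables with column sums $y_j'$. The sum is one entry of a convolution of $I$ arrays, each with at most $(N'+1)^J$ relevant entries.
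\qed

\pf{Lemma \ref{lem:density}}
Consider $\eta\mapsto x=(I-\Pi)\eta+\Pi(e^{\eta}-\one)$ on all of $\mathbb{R}^k$. A preimage of $x$ is exactly a stationary point of the strictly convex function
\begin{equation}
\eta\mapsto\langle e^{\eta},\one\rangle-\langle\one+x,\eta\rangle,\qquad\eta\in x+V.
\label{eq:inverse}
\end{equation}
The map is therefore injective. With respect to $V^{\perp}\oplus V$, its derivative is block triangular with diagonal blocks $I$ and $M$. Thus it is a diffeomorphism onto an open set, with Jacobian $\det M$.

If $\eta=\log(G/a)$, then $x$ has density proportional to $\exp\{\langle\eta,\one\rangle-\langle e^{\eta},\one\rangle\}/\det M$, and $\langle x,\one\rangle=G_{\cdot}-\as$. Conditioning on $G_{\cdot}=\as$ gives the result.
\qed

\pf{Lemma \ref{lem:majorant}}
Let $U_{\sigma}(x)$ be the infimum in (\ref{eq:U}), and let $\kappa_j^0$ be the value of $K_{jj}$ at $\eta=0$. By (\ref{eq:diag}), $\kappa_j^0\le1/A+h_0\le1/2$. Since $\psi(0)=0$ and $\psi$ is convex,
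\begin{equation}
\psi(\eta)+\langle\sigma,e^{\eta}\rangle\ge\sum_ja_j\{e^{\eta_j}/\Delta-(1-\kappa_j^0)\eta_j\}.
\label{eq:coercive}
\end{equation}
Hence the infimum is attained, and $U$ is finite. As $\sigma>0$, the expression in braces in (\ref{eq:U}) is jointly convex in $(\eta,x)$, and the constraint $\eta-x\in V$ is linear. Thus $U_{\sigma}$ and $U$ are convex.

Let $x\in\Xc$. At $\eta=\eta(x)$, the term $\langle\sigma,e^{\eta}-\one-x\rangle$ vanishes for every $\sigma\in V$. So $U(x)\le\psi(\eta(x))$, which proves (i). The gradient in $\eta$ is $\pi-a+g\sigma$, and $B^{\top}(\pi-a+gs)=0$. If $\sigma=s$ is permitted, then $\eta(x)$ attains the infimum for this $\sigma$, which proves (ii).

The function $\psi$ is $(k+\as)$-Lipschitz for $\|\cdot\|_{\infty}$. If $\eta$ is optimal for $U_{\sigma}(x)$, then $\eta+y-\|y\|_{\infty}\one\le\eta$ is feasible for $U_{\sigma}(x+y)$. Therefore
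\[
U_{\sigma}(x+y)\le U_{\sigma}(x)+\{2(k+\as)+\Delta\as\}\|y\|_{\infty},
\]
and $\|y\|_{\infty}\le\sqrt{k}\|y\|$ gives the Lipschitz bound. Next, compare (\ref{eq:coercive}) with the value at the feasible point $x-\|x\|_{\infty}\one$. At a minimizer, both $|\eta_j|$ and $e^{\eta_j}$ are then bounded by a polynomial in $k$, $\as$ and $\|x\|$. Thus (\ref{eq:U}) is a convex minimization nested in a concave maximization, over explicit polytopes with polynomial diameters and Lipschitz constants. The ellipsoid method gives (iii).
\qed

\pf{Lemma \ref{lem:typical}}
Since $\Lambda^4=10^4e^8k^{8D/A}$, we may take $C_0\ge8D$ so large that
\begin{equation}
\frac1{320\Lambda^4h_0}\ge(D+2)\log k.
\label{eq:small}
\end{equation}

{\it Step 1: properties} (a)--(c).
If $W\sim{\rm Gamma}(m)$ with $m\ge A$, Chernoff's bound gives
\[
P(W/m\le1/\lambda)\le(e/\lambda)^m\le k^{-D},\qquad P(W/m\ge\lambda)\le(\lambda e^{1-\lambda})^m\le(e/\lambda)^m\le k^{-D}.
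\]
We apply this to $G_{\cdot}$ and to each $G(b)$. Also, from $E[e^{G_j/2}]=2^{a_j}$ and $a_j\ge1/k$,
\[
P(G_j/a_j>2+2Dk\log k)\le k^{-D}.
\]

Next, we show that
\begin{equation}
P(Q_G\ge Q_a/10\ \text{on }V)\ge1-ke^{-1/(10h_0)}\ge1-k^{1-D}.
\label{eq:matrix}
\end{equation}
For each block $b$, write $(G_j)_{j\in b}$ as a sum of $m_b=\lfloor a(b)\rfloor$ independent vectors with independent ${\rm Gamma}(a_j/m_b)$ coordinates. Each summand has the form $W\theta$, where $W$ is gamma with shape $a(b)/m_b\in[1,2)$ and $\theta$ is an independent Dirichlet vector on $b$. Since $Q_g$ is a minimum of linear functions of $g$, it is superadditive in $g$. Hence
\[
Q_G(v)\ge\sum\min(W,1)\,{\rm Var}_{\theta}(v),
\]
where the sum is over all summands of all blocks, and ${\rm Var}_{\theta}(v)$ is the variance of $v_j$ for $j\sim\theta$.

The terms are independent nonnegative quadratic forms, each at most $\osc(v)^2/4\le h_0Q_a(v)/4$. Let $Q_a^b$ be the term of $Q_a$ belonging to $b$. The second moments of the Dirichlet distribution give
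\[
m_bE[{\rm Var}_{\theta}(v)]=\frac{Q_a^b(v)}{1+a(b)/m_b}\ge\frac{Q_a^b(v)}3,
\]
and $E[\min(W,1)]\ge1-1/e$. The expectation of the sum is therefore at least $Q_a/5$. We apply (T1) on the quotient of $V$ by the block constants, with the Euclidean structure $Q_a$, and obtain (\ref{eq:matrix}).

Since $g=\as G/G_{\cdot}$, properties (a)--(c) hold outside an event of probability at most $(4k+2)k^{-D}$.

{\it Step 2: the oscillation of $s$.}
Fix a contrast $z$. Let $\Ec_z$ be the set of $x\in\Xc$ at which (a) and (b) hold and
\[
z^{\top}s=\osc(s)>1/(4\Lambda).
\]
We show that a fixed translation greatly increases the density at every point of $\Ec_z$.

Start at $x\in\Ec_z$, let $\omega$ be the initial value of $\osc(s)$, and solve $\dot\eta=Kz$ for $0\le t\le t_0=1/(40\Lambda^3h_0)$. We have $\dot\eta\in V$ and $B^{\top}\dot g=B^{\top}z$. Thus all block totals $g(b)$ are constant, and $\dot x=BB^{\top}z$ is a constant vector of $H$.

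The vector $Kz$ has $g$-weighted mean zero on each block. Hence $\|Kz\|_{\infty}\le\osc(Kz)\le h(g)$. Initially $h(g)\le\Lambda h_0$ by (b). As long as $h(g)\le2\Lambda h_0$, each $\eta_j$ moves by at most $2\Lambda h_0t_0\le1/20$, so that in fact $h(g)\le e^{1/20}\Lambda h_0$. Therefore the solution exists on $[0,t_0]$, with $h(g)\le2\Lambda h_0$ throughout.

By (a), (\ref{eq:diag}), (\ref{eq:mean}) and (\ref{eq:small}), we have $\kappa\le\Lambda$ and $\|s\|_{\infty}\le\Lambda+\osc(s)$ along the path. As long as $\osc(s)\le2\omega$, inequality (\ref{eq:deriv}) gives, for every contrast $z'$,
\[
|z'^{\top}\dot s|\le(2\Lambda+2\omega)\,2\Lambda h_0\le20\Lambda^3h_0\omega=\frac{\omega}{2t_0}.
\]
Thus $\osc(s)\le3\omega/2$ and $z^{\top}s\ge\omega/2$ on all of $[0,t_0]$. Since $d\psi/dt=(\pi-a)^{\top}Kz=-z^{\top}s$, it follows from (\ref{eq:small}) that
\[
f(x+t_0BB^{\top}z)\ge e^{t_0/(8\Lambda)}f(x)\ge k^{D+2}f(x),\qquad x\in\Ec_z.
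\]
The left-hand side has integral at most $1$. Hence $\int_{\Ec_z}f\le k^{-D-2}$.

There are at most $k^2$ contrasts. So (a)--(c) and $\osc(s)\le1/(4\Lambda)$ hold together with probability at least $1-(4k+3)k^{-D}\ge1-6k^{1-D}$. On this event, (\ref{eq:mean}) gives $1/(2\Lambda)\le\bar s_b\le\Lambda$, and (d) follows.
\qed

\pf{Lemma \ref{lem:shell}}
Since $A\ge C_0\ge D$, we have $\Lambda\le10e^2k^2$ and $8\Lambda\le\Delta$. Fix $x\in\Ec$, and let $w_*=\max_jw_j\ge1$. By (\ref{eq:diag}), $\kappa\le\Lambda$.

We first compare the two norms on $V$. Let $\tilde v_b$ be the $a$-weighted mean of $v\in V$ over $b$. Then $g(b)(\bar v_b-\tilde v_b)^2\le w_*Q_a^b(v)$. By (a) and (b),
\[
\|v\|^2=\sum_ba(b)\tilde v_b^2+Q_a(v)\le2\Lambda\|v\|_g^2+(2\Lambda w_*+1)Q_a(v)\le5\Lambda^2w_*\|v\|_g^2.
\]

Let $y\in H$ be a unit vector, and write $y=\xi+\mu$ with $\xi\in V^{\perp}$ and $\mu\in V$. Along the solution of
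\[
\dot\eta=u:=\xi+K(a\mu-g\xi)
\]
we have $(I-\Pi)u=\xi$ and $B^{\top}(gu)=B^{\top}(a\mu)$, so that $\dot x=y$. At the starting point, (\ref{eq:var}) and the comparison of norms give
\[
\|\xi\|_{\infty}\le\sqrt{k},\qquad\|\xi\|_g\le\sqrt{w_*},\qquad\|u-\xi\|_g\le4\Lambda\sqrt{w_*},\qquad\|u-\xi\|_{\infty}\le\sqrt{\kappa}\,\|u-\xi\|_g.
\]
While $\eta$ stays within $\|\cdot\|_{\infty}$-distance $1$ of its starting value, these bounds and the bound on $\kappa$ change by absolute factors only. If in addition $\|s\|_{\infty}\le4\Lambda$, then (c) and (\ref{eq:deriv}) show that $\|\dot\eta\|_{\infty}$ and $\|\dot s\|_{\infty}$ are at most $(Dk)^{C}$, with $C$ absolute.

Hence, for a suitable absolute $C_1$, the solution exists up to time $(Dk)^{-C_1}$, and each $s_j$ moves by at most $1/(8\Lambda)$ during this time. By (d), $s$ remains in $[1/\Delta,\Delta]^k$, and Lemma \ref{lem:majorant}(ii) applies.
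\qed

\pf{Theorem \ref{thm:mass}}
The variable $\log(G_j/a_j)$ has variance at most $1/a_j+1/a_j^2$ and mean in $[-1/a_j,0]$. Also, $E[(w_j-1)^2]\le1/a_j$. Since $I-\Pi$ annihilates constants,
\[
E[\|x\|^2]\le E[\|\log(G/a)\|^2]+E[\|w-\one\|^2]\le k(1+2k)+k\le4k^2.
\]
Let $\Omega\subset H$ be the ball of radius $\rho=5k^{3/2}$ about $0$, and let $\beta=1/(6k)$. Then $\int_{\Omega}f\ge1-\beta$.

Put $\delta=(Dk)^{-C_1}$. Choose the absolute constant $D$ so large that $(6\rho/\delta)\,6k^{1-D}\le\beta$ for all $k\ge2$, and then choose $C_0$ as in Lemma \ref{lem:typical}. We partition $3\Omega$ into $T_1=\Ec\cap3\Omega$, the set $T_2$ of points at distance greater than $\delta$ from $T_1$, and the remainder $T_3$. By Lemma \ref{lem:shell}, $F=f$ on $T_1\cup T_3$. By Lemma \ref{lem:typical},
\[
\int_{T_3}F\le6k^{1-D},\qquad\int_{T_1}F\ge1-2\beta>\beta.
\]
Now (T2) forces $\int_{T_2}F\le\beta$. Therefore
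\[
1-\beta\le\int_{\Omega}F\le\int_{3\Omega}F\le1+\beta.
\]

For $R\ge3$, let $\nu$ be the probability measure with density proportional to $F$ on $R\Omega$. By (T3),
\[
2-\nu(\Omega)\le\frac{\nu(3\Omega)}{\nu(\Omega)}\le\frac{1+\beta}{1-\beta},
\]
so that $\nu(\Omega)\ge(1-3\beta)/(1-\beta)$. Thus $\int_{R\Omega}F\le1/(1-3\beta)\le1+1/k$, and we let $R\to\infty$.
\qed

\pf{Theorem \ref{thm:algorithm}}
We sample from the posterior by rejection.

{\it Step 1: a Lipschitz majorant of the likelihood.}
Let $\gamma=1/(kN')$. Let $\phi$ be the logarithm on $[\gamma,\infty)$, continued to the left by its tangent at $\gamma$. With $q^-=\max(-q,0)$, define
\[
\ell_Y(x)=\sum_{t=1}^{N'}\Big\{-\phi(q_{S_t}(x))+\sum_{S\in\Pc_t}q_S(x)^-\Big\},\qquad x\in H.
\]
This function is convex, has a polynomial Lipschitz constant, and satisfies $e^{-\ell_Y}\ge\prod_tq_{S_t}$ on $\Xc$. Since $e^{\phi(q)}\le\max(q,0)+\gamma$ and $\sum_{S\in\Pc_t}q_S=1$ on $H$,
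\[
\sum_{S\in\Pc_t}e^{\phi(q_S)}\le1+k\gamma+\sum_{S\in\Pc_t}q_S^-\le\exp\Big(k\gamma+\sum_{S\in\Pc_t}q_S^-\Big).
\]
Hence $\sum_Ye^{-\ell_Y(x)}\le e$ for all $x\in H$. Let $\tilde Z(Y)=\int_HFe^{-\ell_Y}$. By Theorem \ref{thm:mass},
\begin{equation}
\sum_Y\tilde Z(Y)\le e(1+1/k)\le5.
\label{eq:total}
\end{equation}

{\it Step 2: one trial.}
Let $\ep_1=\ep/(8kn)$ and $\tau=\{\ep_1/(3k)\}^k/(2n)$. By Lemma \ref{lem:mixture}(i), the set $\{\min_jp_j\ge\tau\}$ has posterior probability at least $1-\ep_1$ for every $Y$. On this set, $\tau\le w_j\le k\as$. As $\log(1/\tau)$ is polynomial, its image lies in a cube in $H$ of polynomial side.

Draw $x$ from the density proportional to $e^{-U-\ell_Y}$ on this cube. Reject it unless $x\in\Xc$ and $\min_jp_j(x)\ge\tau$. We allow this test to go either way when $\tau/2\le\min_jp_j(x)<\tau$. If $x$ passes, accept $p(x)$ with probability
\[
\frac{f(x)\prod_tq_{S_t}(x)}{F(x)e^{-\ell_Y(x)}}=\exp\{U(x)-\psi(\eta(x))+\ell_Y(x)\}\prod_tq_{S_t}(x)\le1.
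\]
An accepted draw follows the posterior conditioned on a set of probability at least $1-\ep_1$. The probability of acceptance is at least $Z(Y)/\{2\tilde Z(Y)\}$.

A trial can be simulated in polynomial time with any inverse polynomial error. The proposal is generated by (T4) and Lemma \ref{lem:majorant}(iii). For the test, we minimize (\ref{eq:inverse}) under the constraints $\tau/4\le e^{\eta_j}\le2k\as$. If $x\in\Xc$ and $\min_jp_j(x)\ge\tau/2$, the minimizer is $\eta(x)$, and its coordinates are at distance at least $\log2$ from their bounds. Conversely, a minimizer at which no constraint is active equals $\eta(x)$. The objective is strongly convex on this region, with modulus at least $\tau/(4k)$ in the standard norm. The ellipsoid method therefore gives the minimizer to any polynomial number of bits, which suffices for the test and for the acceptance probability.

{\it Step 3: proof of} (i) {\it and} (ii).
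Let $m=\lceil\ep_1^{-2}\log(8k/\ep)\rceil$ and $T=\lceil40m/\ep\rceil$. The algorithm seeks $m$ accepted draws and allows $T$ trials for each. It returns their average if all are obtained, and reports failure otherwise. We simulate the trials so accurately that, outside an event of probability $\ep/4$, they agree with the ideal trials up to a rounding error of $\ep_1$ in each $p_j$.

By Hoeffding's inequality, the ideal average is within $2\ep_1$ of $\ph$ in every coordinate with probability at least $1-\ep/4$. Since $\ph_j\ge1/(kn)$, the returned vector then has relative error at most $3\ep/8$. This proves (i).

Since $(1-u)^T\le1/(uT)$ for $0<u\le1$, the predictive probability of failure is at most
\[
\frac{\ep}4+m\sum_YZ(Y)\frac{2\tilde Z(Y)}{Z(Y)T}\le\frac{\ep}4+\frac{10m}T\le\ep
\]
by (\ref{eq:total}). This proves (ii).

{\it Step 4: proof of} (iii).
Run the algorithm with accuracy $\ep'$. On failure, let $d^*=a/\as$. Otherwise, let $d^*$ be the probability vector proportional to $(\max(d_j,a_j/n))_{j=1}^k$. Then always $d_j^*\ge1/(3kn)$. Moreover, $\max_j|\log(d_j^*/\ph_j)|\le2\ep'$ with predictive probability at least $1-2\ep'$. Therefore
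\[
E[L(d^*,p)-L(\ph,p)\mid X]=E\Big[\sum_j\ph_j\log\frac{\ph_j}{d_j^*}\ \Big|\ X\Big]\le2\ep'\{1+\log(3kn)\}.
\]
We choose $\ep'$ so that the right-hand side is at most $\ep$.
\qed

\pf{Theorem \ref{thm:tables}}
(i) By transposition, we may assume that the table is $I\times J$ with $I\ge J$. Take the rows as blocks. Every $v\in V$ has the form $v_{ij}=u_i+u_j'$ with $\sum_ju_j'=0$, and
\[
\osc(v)^2\le2\sum_j(u_j')^2,\qquad Q_a(v)\ge\alpha I\sum_j(u_j')^2.
\]
Thus $h(a)\le2/(\alpha I)$, $A\ge\alpha J$ and $k\le I^2$ for every $X$. If $\alpha J\ge4C_0$, then $\alpha\ge1/k$, $A\ge C_0$ and $h_0\ge1/(2C_0\sqrt{I}\log I)$. So there is $J_0=J_0(\alpha)$ such that (\ref{eq:cond}) holds whenever $J\ge J_0$, and Theorem \ref{thm:algorithm} applies. If $J<J_0$, we use Lemma \ref{lem:mixture}(ii).

(ii) Take a single block. The space $V$ is invariant under permutations of the levels of each variable, and these act transitively on the cells. Hence the unweighted orthogonal projection onto $V$ has all diagonal entries equal to $r/k$. It follows that $\|v\|_{\infty}^2\le(r/k)\sum_jv_j^2$ on $V$. Applying this to $v$ minus its $a$-weighted mean gives $h(a)\le4r/(\alpha k)$.

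Let $c=1/(4eC_0)$. Since $r\ge1$, the assumption implies $A\ge\alpha k\ge4eC_0\log k$. Thus $\alpha\ge1/k$, $A\ge C_0$ and $k^{-C_0/A}\ge1/e$. Finally, $h(a)\le1/(eC_0\log k)\le h_0$, so (\ref{eq:cond}) holds and Theorem \ref{thm:algorithm} applies.
\qed

\end{document}
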